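# Interactive Effects Panel Data Models without Cointegration: The Blessing of Spurious Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what principal components estimators of a panel regression do when the idiosyncratic errors are integrated, so that the regression is spurious even after conditioning on the true factors. With a fixed number of factors they are in general inconsistent, and so is the iterative estimator of Peng, Su, Westerlund and Yang. The remedy is to fit more factors, although almost all of them are spurious. If their number $R$ diverges, the least squares slope has error $O_P((NR)^{-1/2}+R^{-1})$, whatever the true factors. When $N$ and $T$ are comparable, this gives the optimal rate $\sqrt{NT}$ in levels, with no knowledge of the order of integration. For factors as persistent as the errors, we find the exact bias. It is of order $R^{-2}$, and $N/R^3\to0$ is the sharp condition for a centred normal limit. Cluster-robust inference is then valid, and a standard information criterion shows when the extra factors are needed.

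## 1 Introduction

Panel regressions in levels often control for unobserved common trends by the principal components (PC) method of Bai (2009). Bai, Kao and Ng (2009) extend the method to unit root factors and regressors. Peng, Su, Westerlund and Yang (2021), henceforth PSWY, leave the orders of both unknown. Their iterative PC (IPC) estimator extracts the factors group by group. They apply it to house prices and incomes, and read the persistent factors that they find as evidence against cointegration.

One order is still known in this theory, since the errors are stationary. Cointegration may therefore fail only through common trends. What happens if it also fails unit by unit, as it would with local housing bubbles? The prospects look poor. Onatski and Wang (2021) show that the principal components of independent random walks are spurious trigonometric factors. These are as large as a true unit root factor, which can no longer be estimated consistently by PC in levels. We answer the question in three parts.

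Our first contribution is to show that a bounded number of factors does not suffice. In a panel of random walks with no factors, IPC reports exactly two groups of one factor each, with probability approaching one. If there is a true common trend, IPC and PC are inconsistent.

Our second and main contribution is to show that spurious factors cure the spurious regression. Let the number $R$ of fitted factors diverge. Least squares is then consistent for every sequence of true factors, and its standard deviation *falls* with $R$, as $(NR)^{-1/2}$. The reason is that the spurious factors act as a high-pass filter chosen by the data. For random walks, the variance is $1/(3NR)$ and the bias is $4/(3\pi^2R^2)$, up to explicit scale parameters. For every order of integration, the threshold for unbiased inference is $R\asymp N^{1/3}$.

Our third contribution is a feasible procedure. Standard errors clustered by unit are valid. The criterion of Bai and Ng (2002) selects its upper bound when the errors are integrated, and not when they are stationary. Reaching the bound is usually taken as a failure of the criterion. For slope estimation, it is the correct decision.

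The closest earlier results are of two kinds. In the literature on spurious panels, Kao (1999) and Phillips and Moon (1999) obtain the rate $\sqrt N$ for pooled least squares with independent units. Kao, Trapani and Urga (2012) allow for a fixed number of common shocks. If the order of integration is known, one can instead difference the data, as in Bai and Ng (2004).

In the literature on overfitting, Moon and Weidner (2015) give conditions under which a fixed number of surplus factors has no effect. Freeman and Weidner (2023) and Juodis and Weidner (2026) let $R$ diverge. They obtain consistency and rates for least squares, but no limit distribution, while Freeman and Kristensen (2026) obtain normality for a different estimator. These analyses of least squares separate the heterogeneity from a noise whose spectral norm is small relative to its Frobenius norm. For integrated errors the two norms are of the same order. We know of no earlier limit theory for overfitted least squares in that case.

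Section 2 describes the model and the procedure, Section 3 gives the results, and Section 4 concludes. Proofs are in the appendix.

## 2 Model and estimation procedure

For $i=1,\dots,N$ and $t=1,\dots,T$, let
$$y_{i,t}=\sum_{j=1}^p\beta_j^0x_{j,i,t}+\gamma_i'f_t+\varepsilon_{i,t},\qquad x_{j,i,t}=\phi_{j,i}'f_t+v_{j,i,t},$$
where $f_t$ is $r\times1$, and $p\ge1$ and $r\ge0$ are fixed. In terms of $N\times T$ matrices, with $\beta\cdot X=\sum_j\beta_jX_j$,
$$Y=\beta^0\cdot X+\Gamma F'+U,\qquad X_j=\Phi_jF'+V_j .$$
We denote rows, written as $T$-vectors, by $\varepsilon_i$, $v_{j,i}$ and $x_{j,i}$. The errors $U$ will be as persistent as the $V_j$. This is what we mean by absence of cointegration.

Write $\|A\|$, $\|A\|_2$ and $\|A\|_1$ for the Frobenius, spectral and nuclear norms, $s_k(A)$ for the $k$-th largest singular value, and $\langle A,B\rangle=\operatorname{tr}A'B$.

**Step 1 (Overfitted estimation).** Choose $R$. For $k\le R$, let $\widehat\beta_k$ be a global minimizer of
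$$\mathrm{SSR}_k(\beta)=\min_M\|(Y-\beta\cdot X)M\|^2=\sum_{l>k}s_l^2(Y-\beta\cdot X),$$
where $M$ ranges over orthogonal projections of rank $T-k$.

**Step 2 (Check for spurious factors).** With $n_0=\min\{N,T\}$, let $\widehat k$ minimize $\ln\mathrm{SSR}_k(\widehat\beta_k)+k\ln(n_0)/n_0$ over $0\le k\le R$. If $\widehat k<R$, use IPC. If $\widehat k=R$, use $\widehat\beta_R$.

**Step 3 (Standard errors for $\widehat\beta_R$).** Round $\widehat\beta_R$ to the nearest point $\widetilde\beta$ of $(NR)^{-1/2}\mathbb Z^p$. Let $\widehat M$ attain $\mathrm{SSR}_R(\widetilde\beta)$, and let $\widehat w_i$ be row $i$ of $Y-\widetilde\beta\cdot X$. Put
$$\widehat{\mathcal H}_{jl}=\langle X_j\widehat M,X_l\widehat M\rangle,\qquad \widehat g_i=(x_{j,i}'\widehat M\widehat w_i)_{j\le p},\qquad \widehat{\mathcal V}=\sum_i\widehat g_i\widehat g_i'.$$
The variance estimator is $\widehat{\mathcal H}^{-1}\widehat{\mathcal V}\widehat{\mathcal H}^{-1}$.

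**Remark 2.1.** $\widehat\beta_R$ is the initial estimator of PSWY, except that their $d_{max}$ now diverges. The rounding is Le Cam's discretization device, and affects only the standard errors.

## 3 Assumptions and asymptotic results

Limits are taken as $N,T\to\infty$, with no restriction on $N/T$. The letters $c$ and $C$ denote positive constants, $\preceq$ is the semidefinite order, and w.p.a.1 means with probability approaching one. We begin with the negative result.

**Proposition 3.1 (Bounded number of factors).** *Let $p=1$, let all $\varepsilon_i$ and $v_{1,i}$ be independent standard Gaussian random walks started at zero, and fix $d_{max}\ge2$.*

*(a) If $r=0$, then w.p.a.1 IPC selects two groups of one factor each.*

*(b) Let $r=1$, let $f_t$ be a further independent standard Gaussian random walk, and let $\gamma_i=\phi_{1,i}$ with $\sum_i\gamma_i^2=N$. If $\widehat\beta$ is either $\widehat\beta_{d_{max}}$ or the IPC estimator, then $\liminf P(\widehat\beta-\beta^0>c)>0$ for some $c>0$.*

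The positive results hold much more generally.

**Assumption 1 (Integrated idiosyncratic components).**

(a) $K$ is a $T\times T$ positive definite matrix whose ordered eigenvalues satisfy $ck^{-a}\le\lambda_k/\lambda_1\le Ck^{-a}$ for a fixed $a>1$.

(b) $U=Z_0K^{1/2}$ and $V_j=Z_jK^{1/2}$. The vectors $\operatorname{vec}Z_0$ and $\operatorname{vec}(Z_1,\dots,Z_p)$ are independent and centred, with densities $e^{-\psi_0}$ and $e^{-\psi_1}$. Both $\psi_0$ and $\psi_1$ have continuous Hessians between $cI$ and $CI$.

Neither $K$ nor $a$ is known. For unit roots, take $K=(\min\{s,t\})$. Its eigenvalues are $[2\sin((2k-1)\pi/(4T+2))]^{-2}$, so $a=2$, and (b) is then a condition on first differences. Integration of order two gives $a=4$, and $a$ need not be an integer.

Part (b) covers every Gaussian array whose covariance eigenvalues are bounded away from zero and infinity. It thus allows heteroskedasticity, serial correlation and cross-sectional correlation of unknown form. It also covers well-conditioned linear transformations of independent non-Gaussian variables with densities of the stated type.

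**Assumption 2 (Loadings).** $F$, $\Gamma$ and $\Phi_j$ are non-random, $\Gamma'\Gamma\succeq cNI$, and $\|\Gamma\|^2+\sum_j\|\Phi_j\|^2\le CN$.

There is no condition on $F$. Random factors that are independent of the $Z_j$ are handled by conditioning. The factors enter only through
$$\eta=\max_{j\le r}\frac{\kappa_j}{(1+\kappa_j)^2}\le\frac14,$$
where $\kappa_1,\dots,\kappa_r$ are the eigenvalues of $F'(K+\lambda_RI)^{-1}F$, and $\eta=0$ if $r=0$. A factor with large $\kappa_j$ is removed by the fitted factors, while one with small $\kappa_j$ is too weak to matter.

**Theorem 3.1 (Rate of convergence).** *Under Assumptions 1 and 2, there is a $c_0>0$ such that, if $R\to\infty$ and $R\le c_0\min\{N,T\}$, then*
$$\widehat\beta_R-\beta^0=O_P\Big(\frac1{\sqrt{NR}}+\frac\eta R\Big).$$

If $N\asymp T\asymp R$, the error is $O_P((NT)^{-1/2})$ for factors of any strength. No estimator can do better. Indeed, with Gaussian errors of known covariance and no factors, the Fisher information is of order $NT$. With stationary errors, Armstrong, Weidner and Zeleneev (2022) use a debiasing step to obtain such robustness to factor strength.

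**Remark 3.1.** Let $F$ be Gaussian with arbitrary mean. If $\operatorname{Var}(\operatorname{vec}F)\succeq cI_r\otimes K$, then $\eta=O_P(1/R)$. If $K=(\min\{s,t\})$ and only $\operatorname{Var}(\operatorname{vec}F)\succeq cI$, then $\eta=O_P(T/R^2)$. The second case allows mixtures of stationary and trending factors.

To see this, write $F=F_0+\sqrt c\,AZ_F$, where $A=K^{1/2}$ or $A=I$, and $Z_F$ is standard normal and independent of $F_0$. Projecting out $(K+\lambda_RI)^{-1/2}F_0$ costs at most $r$ dimensions. Hence $\min_j\kappa_j\ge(c+o_P(1))\operatorname{tr}A'(K+\lambda_RI)^{-1}A$, and this trace is of order $R$ or $R^2/T$, respectively.

For the limit distribution, write $A\simeq B$ if
$$\|(K+\lambda_RI)^{-1/2}(A-B)(K+\lambda_RI)^{-1/2}\|_2\to0 .$$

**Assumption 3 (Low frequencies).**

(a) $R\to\infty$ and $R/\min\{N,T\}\to0$.

(b) $N^{-1}\mathbb EU'U\simeq K$.

(c) $\lambda_{\lceil xR\rceil}/\lambda_R\to x^{-a}$ for every $x>0$.

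Short-run dynamics do not affect this assumption. Suppose that the $\Delta\varepsilon_{i,t}$ are linear processes with uniformly 1-summable coefficients, and let $K$ be $(\min\{s,t\})$ times their average long-run variance. The Beveridge–Nelson remainder has variance at most $C(I+\iota\iota')$, where $\iota$ is a vector of ones. This matrix is $\simeq0$, since $\lambda_R\to\infty$ and $\iota'(K+\lambda_RI)^{-1}\iota=O(R/T)$.

Let $M^*$ project off the first $R$ eigenvectors of $K$, and define
$$\mathcal H_{jl}=\mathbb E\langle V_jM^*,V_lM^*\rangle,\qquad \zeta_j^*=\langle V_j,UM^*\rangle,\qquad\mathcal V=\operatorname{Var}\zeta^*.$$
All eigenvalues of $\mathcal H$ and $\mathcal V$ are of exact order $NR$.

**Theorem 3.2 (Asymptotic distribution).** *Let Assumptions 1–3 hold, and let $\eta\sqrt{N/R}\to0$. Then*
$$\widehat\beta_R-\beta^0=\mathcal H^{-1}\zeta^*+o_P((NR)^{-1/2}),\qquad\mathcal V^{-1/2}\mathcal H(\widehat\beta_R-\beta^0)\to_DN(0,I_p).$$
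*If also the units are independent and $\max_{i,j}\|\phi_{j,i}\|\le C$, the convergence holds with $\widehat{\mathcal H}$ and $\widehat{\mathcal V}$ in place of $\mathcal H$ and $\mathcal V$.*

For unit roots, the eigenvectors of $K$ are sine waves. Thus $\widehat\beta_R$ is equivalent to a band spectrum regression (Engle, 1974) on the frequencies above $\pi R/T$, run by an oracle who has removed the true common components. The next result shows what happens when the condition on $\eta$ fails.

**Assumption 4 (Homogeneous limits).** The $(\varepsilon_i,v_{1,i},\dots,v_{p,i})$ are independent and identically distributed over $i$, and $\mathbb Ev_{j,i}v_{l,i}'\simeq\Omega_{jl}K$ for a positive definite $\Omega$. Also, $\Gamma'\Gamma/N\to\Sigma_\Gamma$ and $\Phi_j'\Gamma/N\to\Sigma_j$.

Put $\theta=(\operatorname{tr}\Sigma_j\Sigma_\Gamma^{-2})_{j\le p}$.

**Theorem 3.3 (Exact bias).** *Let Assumptions 1–4 hold.*

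*(a) Let $F=AZ_F$ with $AA'=K$, where $Z_F$ is independent of the $Z_j$ and has i.i.d. standardized entries with finite fourth moment. Then*
$$\widehat\beta_R-\beta^0=\frac{c_a}{R^2}\,\Omega^{-1}\theta+\frac{\mathcal Z_N}{\sqrt{NR}}+o_P(R^{-2}),$$
*where*
$$c_a=\frac{a^2(a-1)\sin^2(\pi/a)}{(a+1)\pi^2},\qquad\mathcal Z_N\to_DN\Big(0,\frac{(a-1)^2}{2a-1}\Omega^{-1}\Big).$$

*(b) Let $r=1$ and $\Sigma_\Gamma=1$. If $F$ is an eigenvector of $K$ for $\lambda_T$ with $\|F\|^2=\lambda_R/2$, then $R(\widehat\beta_R-\beta^0)\to_P\frac{a-1}2\Omega^{-1}\theta$.*

Part (b) shows that the worst-case term $1/R$ in Theorem 3.1 cannot be improved. In part (a), the scale of the factors is a normalization, since it can be moved into the loadings. If $\theta\ne0$, the bias in (a) is negligible if and only if $N/R^3\to0$, whatever the value of $a$.

**Corollary 3.1 (Unit roots).** *In Theorem 3.3(a), let $a=2$ and $N/R^3\to\rho\in[0,\infty)$. Then*
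$$\sqrt{NR}\,(\widehat\beta_R-\beta^0)\to_DN\Big(\frac{4\sqrt\rho}{3\pi^2}\,\Omega^{-1}\theta,\ \frac13\,\Omega^{-1}\Big).$$

It remains to justify Step 2. Onatski and Wang (2021) observed that information criteria select many factors in integrated panels. We need a version with estimated slopes and a growing upper bound.

**Proposition 3.2 (Selection).** *Let $R\to\infty$ and $R\ln(n_0)/n_0\to0$.*

*(a) Under Assumptions 1 and 2, $\widehat k=R$ w.p.a.1.*

*(b) Keep the assumptions on the regressors. Let $U$ instead be centred and independent of them, with $\operatorname{Var}(\operatorname{vec}U)\preceq CI$, $\|U\|_2^2=O_P(N+T)$ and $NT/\|U\|^2=O_P(1)$. Then $\widehat k<R$ w.p.a.1.*

For example, take $N\asymp T$ and $R=\lfloor n_0/\ln^2n_0\rfloor$. With stationary errors, the procedure equals IPC w.p.a.1. With unit root errors and factors as in Remark 3.1, it is centred and asymptotically normal at the rate $\sqrt{NT}/\ln n_0$. These statements hold for each regime separately. We do not claim uniformity across the boundary between them.

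## 4 Conclusion

PSWY show that trends in the factors can help the PC estimator. We have shown that the spurious factors created by trends in the errors help too, provided that enough of them are fitted. They restore consistency, and they raise the rate from the $\sqrt N$ of spurious panel regression to as much as $\sqrt{NT}$.

The theory requires strictly exogenous regressors, a common order of integration for the idiosyncratic components, and the density condition in Assumption 1(b). We have not studied its accuracy in small samples.

# Appendix

## A.1 Notation

Except in the proofs of Propositions 3.1 and 3.2(b), the conditions of Theorem 3.1 are in force, with $R\ge2r$ and $c_0\le1/3$ small. Constants do not depend on $N$, $T$, $R$, $F$ or $c_0$. If $r=0$, terms involving $F$ are absent.

We divide $Y$, $X_j$, $F$ and $K^{1/2}$ by $\sqrt{\lambda_R}$, and rotate the time axis so that $K$ is diagonal. This changes neither $\widehat\beta_R$ nor $\eta$. Let $J=(K+I)^{-1}$ and $L=KJ=\operatorname{diag}(l_k)$. Then
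$$\lambda_R=1,\qquad\lambda_k\asymp(R/k)^a,\qquad\operatorname{tr}L\le CR,\qquad\sum_{k>n}l_k\le CR(R/n)^{a-1}.\tag{A.1}$$
If $0\preceq M\preceq CJ$, then for every $A$,
$$|\operatorname{tr}AM|\le C\|J^{1/2}AJ^{1/2}\|_1.\tag{A.2}$$
If $M$ is also a projection, then $\|AM\|\le C\|AJ^{1/2}\|$, and likewise in spectral norm. Note that $M^*\preceq2J$.

For $b=\beta-\beta^0$, put
$$Z(b)=Z_0-\sum_{j\ge1}b_jZ_j,\quad U_b=Z(b)K^{1/2},\quad\Gamma_b=\Gamma-b\cdot\Phi,\quad W_b=\Gamma_bF'+U_b .$$
Write $Q(b)=\mathrm{SSR}_R(\beta^0+b)=\|W_bM_b\|^2$, where the optimal projection $M_b$ is a measurable function of $W_b$. Let $S_j(b)=\langle X_j,W_bM_b\rangle$.

The function $Q$ is locally Lipschitz, and $Q(\tilde b)\le\|W_{\tilde b}M_b\|^2$ with equality at $\tilde b=b$. Hence $\nabla Q=-2S$ wherever $Q$ is differentiable, and the same holds for its restriction to any line.

For non-random $M$, let $\mathcal H(M)_{jl}=\operatorname{tr}(M\,\mathbb EV_j'V_l)$. We also evaluate this function at random $M$. For projections of rank $T-R$,
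$$cNR\,I\preceq\mathcal H(M)\preceq CN\operatorname{tr}(KM)\,I.\tag{A.3}$$

Let $G$ be an orthonormal basis of the column space of $(\Gamma,\Phi_1,\dots,\Phi_p)$. Fix $\delta\in(0,1)$ such that $\Gamma_b'\Gamma_b\succeq cNI$ for $\|b\|\le\delta$. For such $b$, define
$$A_b=(\Gamma_b'\Gamma_b/N)^{1/2},\quad G_b=N^{-1/2}\Gamma_bA_b^{-1},\quad w_b=G_b'W_b,\quad\Theta_b=U_b'(I-G_bG_b')U_b.$$
Then
$$w_b=\sqrt NA_bF'+G_b'U_b,\qquad W_b'W_b=\Theta_b+w_b'w_b.\tag{A.4}$$

Put $\epsilon_N=(NR)^{-1/2}+\eta/R$ and $\alpha=\min\{1/4,(a-1)/8\}$. We write $\xi=O_*(a_N)$ if $\mathbb E\|\xi\|^m\le C_ma_N^m$ for all $m\ge1$, with $C_m$ independent of $b$.

A vector with density $e^{-\psi}$ and $\nabla^2\psi\succeq cI$ is a $c^{-1/2}$-Lipschitz image of a standard normal vector (Caffarelli, 2000). The Gaussian inequalities in Pisier (1986) then give the following for functions $h$ of that vector.

- (F1) If $h$ is 1-Lipschitz, $P(|h-\mathbb Eh|>t)\le2e^{-ct^2}$.
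- (F2) If $h$ is locally Lipschitz, $\mathbb E|h-\mathbb Eh|^m\le C_m\mathbb E\|\nabla h\|^m$ for $m\ge1$.

By (F2) and the Cramér–Rao inequality, the covariance matrix of $\operatorname{vec}(Z_0,\dots,Z_p)$ lies between $cI$ and $CI$. This is what gives (A.3). We call an $N\times T$ matrix *regular* if it is a centred, $C$-Lipschitz function of this vector.

## A.2 Outline of the proofs

The usual proofs expand $M_b$ in $b$. That requires a gap after the $R$-th eigenvalue, and here the gap can be far below the sampling error. We avoid the expansion in three ways.

1. The bound $M_b\preceq CJ$ of Lemma A.2 reduces the effective time dimension to $R$.
2. We compute the score at $b$ by conditioning on $W_b$, which fixes $M_b$ (Lemma A.3).
3. The cost of freezing the projection at $M_0$ is non-negative, so it is negligible once its expectation is (Lemma A.5).

The exact bias comes from a Stieltjes transform identity for the finite-rank perturbation in (A.4).

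## A.3 Auxiliary lemmas

**Lemma A.1.** *Let $Z$ and $\widetilde Z$ be regular, and put $\Delta=\widetilde Z'Z-\mathbb E\widetilde Z'Z$.*

*(a) With probability at least $1-Ce^{-cN}$, $\|ZL^{1/2}\|_2^2\le CN$ and $\|ZL^{1/2}\|^2\le CNR$. Also, $\|ZL^{1/2}\|^2=O_*(NR)$ and $\|G'ZL^{1/2}\|^2=O_*(R)$.*

*(b) $\|L^{1/2}\Delta L^{1/2}\|_1\le CNR(R/N)^\alpha+O_*(\sqrt{NR})$.*

*(c) If $\widetilde Z=Z$ and $R/N\to0$, then $\|L^{1/2}\Delta L^{1/2}\|_2=o_P(N)$.*

*(d) With probability at least $1-Ce^{-cN}$, for all unit $z\in\mathbb R^{p+1}$, the first $3R$ columns of $(I-GG')\sum_{j=0}^pz_jZ_j$ have smallest singular value at least $c\sqrt N$.*

Let $\mathcal E$ be the event on which (d) holds, along with the first two bounds in (a) for $Z_0,\dots,Z_p$. Put $\omega=\sum_{j=0}^p\|G'Z_jL^{1/2}\|^2=O_*(R)$.

**Lemma A.2.** *The following hold on $\mathcal E$.*

*(a) $s_{3R}^2(W_b)\ge cN(1+\|b\|^2)$ for all $b$, and $Q(0)\le CNR$. Hence all minimizers of $Q$ lie in a ball $\|b\|\le C_0$, with $C_0\ge1$.*

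*(b) For $\|b\|\le C_0$, we have $M_b\preceq CJ$, $\|W_bM_b\|_2^2\le CN$ and $\|\Gamma_bF'M_b\|^2\le CN$. Moreover, for every projection $M$ of rank $T-R$,*
$$\|U_bM_b\|^2-CN\sqrt R\le Q(b)\le\|U_bM\|^2+CN.\tag{A.5}$$

*(c) For $\|b\|\le\delta$, $\|w_bM_b\|^2+N\|F'M_b\|^2\le C(N\eta+\omega)$.*

**Lemma A.3.** *Let $\|b\|\le\delta$ and $B_j(b)=\langle\Phi_jF',W_bM_b\rangle$. Then*
$$S(b)=B(b)+\zeta(b)-\mathcal H(M_b)b+\|b\|\,e(b),$$
*where $\mathbb E\zeta(b)=0$ and*
$$B(b)=O_*(N\eta+R),\qquad\zeta(b)=O_*(\sqrt{NR}),\qquad\|e(b)\|\le CNR(R/N)^\alpha+O_*(\sqrt{NR}).$$

The remaining lemmas also use Assumption 3.

**Lemma A.4.** *Let $t_N\to0$. Uniformly in $\|b\|\le t_N$:*

*(a) both $\mathcal H(M_b)$ and $(\langle X_jM_b,X_lM_b\rangle)_{jl}$ equal $\mathcal H+o_P(NR)$;*

*(b) $\|(W_bM_b-U_bM^*)K^{1/2}\|^2=o_P(NR)$.*

**Lemma A.5.** *Suppose there is a non-random $\bar B$ such that $B(b_N)=\bar B+o_P(NR\epsilon_N)$ for every non-random $b_N\to0$. Then $\widehat\beta_R-\beta^0=\mathcal H^{-1}(\bar B+\zeta^*)+o_P(\epsilon_N)$.*

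**Lemma A.6.** *$cNR\,I\preceq\mathcal V\preceq CNR\,I$ and $\mathcal V^{-1/2}\zeta^*\to_DN(0,I_p)$.*

## A.4 Proofs of auxiliary lemmas

**Proof of Lemma A.1.** Let $L_{>n}$ be $L$ with its first $n$ diagonal entries set to zero. By (F1) and a net argument, any $N$ columns of $Z$ have expected squared spectral norm at most $CN$. Splitting the columns after the $n$-th into blocks of $N$ gives the first of the bounds
$$\mathbb E\|ZL_{>n}^{1/2}\|_2^2\le C(Nl_{n+1}+\operatorname{tr}L),\qquad\mathbb E\|ZL_{>n}^{1/2}\|^2\le CN\operatorname{tr}L_{>n}.\tag{A.6}$$
The second bound, and $\mathbb E\|G'ZL^{1/2}\|^2\le CR$, hold because $\operatorname{Var}(\operatorname{vec}Z)\preceq CI$. These norms are Lipschitz, so (F1) gives (a).

For (b), take $n=\min\{T,\lceil R(N/R)^{1/4}\rceil\}$. By (F2), each entry of $\Delta$ has variance at most $CN$. The leading $n\times n$ block of $L^{1/2}\Delta L^{1/2}$ therefore has expected nuclear norm at most
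$$C\|L^{1/2}\|\,n\sqrt N\le CNR(R/N)^{1/4}.$$
By (A.1), (A.6) and $\|A'B\|_1\le\|A\|\|B\|$, any remaining blocks contribute at most $CNR(R/n)^{(a-1)/2}$. This bounds the mean. The gradient of the nuclear norm has length at most $C(\|ZL^{1/2}\|+\|\widetilde ZL^{1/2}\|)$, so (F2) bounds the fluctuation.

For (c), apply (F1) to $\|Zx\|$ for $x$ in a net of the unit sphere of $\mathbb R^n$. The leading block of $\Delta$ then has spectral norm $O_P(\sqrt{Nn})=o_P(N)$. The remaining blocks are $o_P(N)$ by (A.6).

For (d), fix a unit $z$ and a unit $x$ supported on the first $3R$ coordinates. The variable $\|(I-GG')\sum_jz_jZ_jx\|$ is Lipschitz and has second moment at least $cN$. It therefore exceeds $c\sqrt N$ with probability at least $1-2e^{-cN}$. On the event in (a), it is $C\sqrt N$-Lipschitz in $(z,x)$. A union bound over a net of $C^R$ points proves (d) when $c_0$ is small. ∎

**Proof of Lemma A.2.** The lower bound in (a) follows from Lemma A.1(d), since $(I-GG')W_b=(I-GG')U_b$ and $\lambda_{3R}\ge c$.

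Next, subtract from $W_b$ both $\Gamma_bF'$ and the first $R-r$ columns of $U_b$. This removes a matrix of rank at most $R$, and $\lambda_k\le Cl_k$ on the remaining columns. Hence $Q(0)\le CNR$, and $s_{R+1}^2(W_b)=\|W_bM_b\|_2^2\le CN$ for $\|b\|\le C_0$.

Split $x\in\mathbb R^T$ as $x_1+x_2$, with $x_1$ supported on the first $3R$ coordinates and $x_2$ on the rest. Then
$$\|(I-GG')U_bx\|\ge c\sqrt N\|K^{1/2}x_1\|-C\sqrt N\|x_2\|.$$
Since $x_2'Kx_2\le\|x\|^2$ and $\|U_bJ^{1/2}\|_2^2\le CN$, it follows that
$$cN(K+I)\preceq U_b'(I-GG')U_b+NI\preceq U_b'U_b+NI\preceq CN(K+I).\tag{A.7}$$
Now $W_b'W_b\succeq U_b'(I-GG')U_b$, and $M_b$ projects on eigenvectors of $W_b'W_b$ with eigenvalues at most $CN$. Therefore
$$M_b\preceq CN(W_b'W_b+NI)^{-1}\preceq CJ .$$
In particular, $\|U_bM_b\|_2^2\le CN$ and $\|U_bM_b\|^2\le CNR$.

The matrix $\Gamma_bF'M_b=W_bM_b-U_bM_b$ has rank at most $r$, so its squared Frobenius norm is at most $CN$. This gives the left side of (A.5). The right side follows from $\sum_{k>R+r}s_k^2(W_b)\le\|U_bM\|^2$.

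For (c), put $m=w_b(\Theta_b+NI)^{-1}w_b'$. By (A.4) and Woodbury's formula,
$$w_b(W_b'W_b+NI)^{-1}=(I+m)^{-1}w_b(\Theta_b+NI)^{-1}.$$
Together with $M_b\preceq CN^2(W_b'W_b+NI)^{-2}$, this yields
$$w_bM_bw_b'\preceq CN\,m(I+m)^{-2}.$$
By (A.7), the square roots of the eigenvalues of $m$ are within constant factors of the singular values of $N^{-1/2}w_bJ^{1/2}$. By (A.4), those are within $C\sqrt{\omega/N}$ of the singular values of $A_bF'J^{1/2}$. The latter are within constant factors of the $\sqrt{\kappa_j}$.

The function $x/(1+x^2)$ is 1-Lipschitz, and changes by a bounded factor when $x$ does. Hence $\|w_bM_b\|^2\le C(N\eta+\omega)$. The bound on $F'M_b$ follows from (A.4) and $\|G'U_bM_b\|^2\le C\omega$. ∎

**Proof of Lemma A.3.** Let $v=\operatorname{vec}(Z_1,\dots,Z_p)$ and $z=\operatorname{vec}Z(b)$, and write $b\cdot v=\operatorname{vec}\sum_{j\ge1}b_jZ_j$. Given $z$, the density of $v$ is proportional to
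$$\exp\{-\psi_1(v)-\psi_0(z+b\cdot v)\}.$$
Its potential has Hessian at least $cI$, so (F1) and (F2) hold conditionally. Differentiating under the integral gives
$$\nabla_z\mathbb E[v\mid z]=-\operatorname{Cov}\big(v,\nabla\psi_0(z+b\cdot v)\mid z\big).$$
The second argument is $C\|b\|$-Lipschitz in $v$. By (F2) and Cauchy–Schwarz, this matrix has spectral norm at most $C\|b\|$. Thus $\Xi_j=\mathbb E[Z_j\mid z]/\|b\|$ is regular, where $\Xi_j=0$ if $b=0$. Also,
$$\|b\|\,\mathbb E\,\Xi_j'Z(b)=\mathbb EZ_j'Z(b)=-\sum_{l\ge1}b_l\,\mathbb EZ_j'Z_l .$$
With $Z_j^\perp=Z_j-\|b\|\Xi_j$, the decomposition in the lemma therefore holds for
$$\zeta_j(b)=\langle Z_j^\perp,W_bM_bK^{1/2}\rangle,$$
$$e_j(b)=\langle\Xi_jK^{1/2},\Gamma_bF'M_b\rangle+\operatorname{tr}\big[K^{1/2}(\Xi_j'Z(b)-\mathbb E\,\Xi_j'Z(b))K^{1/2}M_b\big].$$

Since $W_bM_b$ is a function of $z$, the variable $\zeta_j(b)$ is conditionally centred and sub-Gaussian, with scale $C\|W_bM_bK^{1/2}\|$. On $\mathcal E$, Lemma A.2 gives
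$$\|W_bM_bK^{1/2}\|^2\le CN\operatorname{tr}(KM_b)\le CNR,$$
$$|B_j(b)|\le C\sqrt N\|F'M_b\|\big(\sqrt N\|F'M_b\|+\sqrt\omega\big)\le C(N\eta+\omega).$$
The first term of $e_j(b)$ is at most $C\sqrt N\|G'\Xi_jL^{1/2}\|=O_*(\sqrt{NR})$. The second is bounded by (A.2) and Lemma A.1(b).

Off $\mathcal E$, we still have $\|W_bM_b\|\le\|U_b\|$, and hence $\sqrt N\|F'M_b\|\le C\|U_b\|$. Since $\operatorname{tr}K\le CN^a$, all the quantities above are $O_*(N^C)$, whatever $F$ and $T$. As $P(\mathcal E^c)\le Ce^{-cN}$, this event contributes negligibly to every moment. The same applies to the expectations taken below. ∎

**Proof of Lemma A.4.** First,
$$\|K^{-1/2}AK^{-1/2}\|_2\le C\ \text{ and }\ A\simeq0\quad\Longrightarrow\quad\|J^{1/2}AJ^{1/2}\|_1=o(R).\tag{A.8}$$
Indeed, for fixed $x$, the leading block of size $\lceil xR\rceil$ contributes $o(R)$. The rest contributes at most $CRx^{-(a-1)/2}$, by (A.1).

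By (A.2), (A.8), Assumption 3(b) and Lemma A.1(b),
$$\operatorname{tr}(U_b'U_bM)=N\operatorname{tr}(KM)+o_P(NR),\tag{A.9}$$
uniformly in $\|b\|\le t_N$ and $0\preceq M\preceq CJ$.

Let $D=M_b-M^*$. Taking $M=M^*$ in (A.5) and using (A.9) gives $\operatorname{tr}KD\le o_P(R)$. We now use an excess risk identity of the kind in Reiß and Wahl (2020). We have $\operatorname{tr}D=0$, with $D_{kk}\ge0$ for $k\le R$ and $D_{kk}\le0$ for $k>R$. Also, $(D^2)_{kk}=|D_{kk}|\le1$. Hence
$$\operatorname{tr}KD=\sum_k|\lambda_k-1||D_{kk}|,\qquad\|K^{1/2}D\|^2=\sum_k\lambda_k|D_{kk}|.$$
Fix a small $x>0$. By Assumption 3(c), $\lambda_k\le C_x|\lambda_k-1|$ when $|k-R|>xR$. The other indices contribute at most $CxR$ to the second sum. Thus $\|K^{1/2}D\|^2=o_P(R)$.

Since $D=M_bD+DM^*$,
$$\|\mathcal H(M_b)-\mathcal H\|\le CN\|K^{1/2}DK^{1/2}\|_1\le CN\sqrt R\,\|K^{1/2}D\|=o_P(NR).$$
The rest of (a) follows from Lemma A.1(b) and $\|\Phi_jF'M_b\|^2\le CN$.

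For (b), write
$$(W_bM_b-U_bM^*)K^{1/2}=\Gamma_bF'M_bK^{1/2}+U_bM_bDK^{1/2}+U_bDM^*K^{1/2}.$$
The squared norms of the three terms are at most $CN$, $CN\|K^{1/2}D\|^2$ and $\|U_bD\|^2$. The last is $o_P(NR)$ by (A.9), since $D^2\preceq2M_b+2M^*\preceq CJ$. ∎

**Proof of Lemma A.5.** This proof uses Theorem 3.1, whose proof relies only on Lemmas A.1–A.3. Define
$$\mathcal D(b)=\|W_bM_0\|^2-Q(b)\ge0,$$
and let $b=O(\epsilon_N)$ be non-random. The $V_j$ are centred and independent of $W_0$, so
$$\mathbb E\|W_bM_0\|^2-\mathbb EQ(0)=-2b'\mathbb EB(0)+b'\,\mathbb E\mathcal H(M_0)\,b+O(N\|b\|^2).$$
On the other hand, Lemma A.3 gives
$$\mathbb EQ(b)-\mathbb EQ(0)=\int_0^1\big\{-2b'\mathbb EB(sb)+2s\,b'\,\mathbb E\mathcal H(M_{sb})\,b\big\}\,ds+o(NR\epsilon_N^2).$$
Both $B/(NR\epsilon_N)$ and $\mathcal H(M_b)/(NR)$ are $O_*(1)$, hence uniformly integrable. By the hypothesis and Lemma A.4(a), both right-hand sides equal $-2b'\bar B+b'\mathcal Hb+o(NR\epsilon_N^2)$. So $\mathbb E\mathcal D(b)=o(NR\epsilon_N^2)$. Since $\mathcal D\ge0$, it follows that $\mathcal D(b)=o_P(NR\epsilon_N^2)$.

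For fixed $\ell$ and $\|b\|\le\ell\epsilon_N$, Lemma A.3 also gives
$$\nabla\mathcal D(b)=2S(b)-2S(0)+2(\langle X_jM_0,X_lM_0\rangle)_{jl}\,b=O_*(NR\epsilon_N).$$
Morrey's inequality bounds the Hölder-$\frac12$ seminorm on a ball by the $L^{2p}$ norm of the gradient. Thus $h\mapsto\mathcal D(\epsilon_Nh)/(NR\epsilon_N^2)$ is stochastically equicontinuous on bounded sets. Uniformly in $\|b\|\le\ell\epsilon_N$, we obtain
$$Q(b)-Q(0)=-2b'S(0)+b'\mathcal Hb+o_P(NR\epsilon_N^2).$$
Both $\widehat\beta_R-\beta^0$ and $\mathcal H^{-1}S(0)$ are $O_P(\epsilon_N)$. Comparing $Q$ at these two points shows that they differ by $o_P(\epsilon_N)$.

Finally,
$$S_j(0)-B_j(0)-\zeta_j^*=\langle Z_j,(W_0M_0-UM^*)K^{1/2}\rangle.$$
This is $o_P(\sqrt{NR})$, by conditioning on $U$ and Lemma A.4(b). ∎

**Proof of Lemma A.6.** We use a Stein kernel, as in Chatterjee (2009); see Jiang, Lee and Vempala (2020) for related limit theorems.

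Let $x=\operatorname{vec}(Z_1,\dots,Z_p)$ and $y=\operatorname{vec}Z_0$. For a unit $u$, we have $u'\zeta^*=x'Ay$, where $\|A\|_2\le1$ and $\|A\|^2=N\sum_{k>R}\lambda_k^2\asymp NR$. Its variance is of exact order $\|A\|^2$, which proves the first claim. Rescale $A$ so that $\xi=x'Ay$ has variance one. Then $\|A\|\le C$ and $\|A\|_2\to0$.

Write $x=f(g)$, with $g$ standard normal and $f$ Lipschitz. Let $g_t=tg+\sqrt{1-t^2}\,\tilde g$, where $\tilde g$ is an independent copy of $g$. The Gaussian covariance identity gives
$$\mathbb E[xh(x)]=\mathbb E[\tau\nabla h(x)],\qquad\tau=\int_0^1Df(g_t)Df(g)'dt.$$
Here $\|\tau\|_2\le C$, and $\tau$ is independent of $y$. With $P=A\operatorname{Var}(y)A'$ and $\varphi(t)=e^{ist}$, two applications yield
$$\mathbb E\,\xi\varphi(\xi)=\mathbb E\,(Ay)'\tau Ay\,\varphi'(\xi),$$
$$\mathbb E\,x'Px\,\varphi'(\xi)=\mathbb E\operatorname{tr}(\tau P)\varphi'(\xi)+\mathbb E\,(Px)'\tau Ay\,\varphi''(\xi).$$
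By (F2), both $(Ay)'\tau Ay-\operatorname{tr}\tau P$ and $x'Px-1$ have $L^2$ norm at most $C\|A\|_2$. The last expectation is at most $Cs^2\|A\|_2$ in modulus.

Hence $\mathbb E\xi\varphi(\xi)-\mathbb E\varphi'(\xi)\to0$, locally uniformly in $s$. The characteristic function $\chi$ of $\xi$ thus satisfies $\chi'(s)+s\chi(s)\to0$, and so $\chi(s)\to e^{-s^2/2}$. ∎

## A.5 Proofs of main results

**Proof of Proposition 3.1.** Let $\bar K=(\min\{s,t\})/T^2$ and $\bar f=F/T$, with $\bar f=0$ in (a). The eigenvalues of $\bar K$ converge in $\ell^1$ to $4/(\pi(2k-1))^2$.

By Chebyshev's inequality, the matrices $W_0'W_0$, $X'X$ and $X'W_0$, divided by $NT^2$, are within $o_P(1)$ of $\bar K+\bar f\bar f'$, $\bar K+\bar f\bar f'$ and $\bar f\bar f'$. This holds in Frobenius norm and in trace. Uniformly in $b$ and in projections $M$ of bounded corank,
$$\|W_bM\|^2/(NT^2)=(1+b^2)(\operatorname{tr}\bar KM+o_P(1))+(1-b)^2\|M\bar f\|^2 .$$
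So $\hat b=\widehat\beta_{d_{max}}-\beta^0$ satisfies $\hat b^2\le C\|\bar f\|^2+o_P(1)$.

(a) In each round, IPC deletes the eigenvalues of $W_{\hat b}'W_{\hat b}$ already used. It then chooses the group size $d$ that minimizes the ratio of the $(d+1)$-th remaining eigenvalue to the $d$-th. For $d=0$, the denominator is the sum of the remaining eigenvalues, or at most that sum in the first round. The threshold in the PSWY rule tends to zero, and is inactive w.p.a.1. The limiting ratios are as follows.

| Round | $d=0$ | $d=1$ | $d\ge2$ |
|---|---|---|---|
| 1 | $\ge8/\pi^2$ | $1/9$ | $\ge9/25$ |
| 2 | $\frac{1/9}{\pi^2/8-1}\approx0.475$ | $9/25$ | $\ge25/49$ |
| 3 | $\frac{1/25}{\pi^2/8-10/9}\approx0.326$ | $25/49$ | $\ge49/81$ |

The choices are therefore $1,1,0$, and the procedure stops.

(b) Fix a small $\varrho>0$. Consider the event that $\varrho\le\|\bar f\|^2\le2\varrho$, with at least half of $\|\bar f\|^2$ lying off the first $d_{max}$ eigenvectors of $\bar K$. Its probability is bounded away from zero, since the coordinates of $\bar f$ in the eigenbasis are independent normals with the eigenvalues as variances. We work on this event and suppress $o_P(1)$ terms.

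We have $\hat b=O(\sqrt\varrho)$ and $W_{\hat b}'W_{\hat b}/(NT^2)=\bar K+O(\varrho)$, in norm and in trace. So IPC again selects two factors. Let $M$ project off the first $2$ or $d_{max}$ estimated factors. It is within $O(\varrho)$ of the corresponding projection for $\bar K$, so $\|M\bar f\|^2\ge\varrho/4$. With $t=\operatorname{tr}\bar KM\in[c,C]$,
$$\langle X,W_{\hat b}M\rangle/(NT^2)=\|M\bar f\|^2-\hat bt+O(\varrho^{3/2}).$$
For least squares the left side is zero, which gives $\hat b=\|M\bar f\|^2/t+O(\varrho^{3/2})$.

The error of the IPC estimator is
$$\hat b+\langle X,W_{\hat b}M\rangle/\|(I-P)XM\|^2,$$
where $P$ projects on the first two left singular vectors of $W_{\hat b}$. Since $\|PX\|\le\|W_{\hat b}'X\|/s_2(W_{\hat b})$, the denominator is $NT^2(t+O(\varrho))$. So this error also equals $\|M\bar f\|^2/t+O(\varrho^{3/2})$. Both errors exceed $c\varrho$ when $\varrho$ is small. ∎

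**Proof of Theorem 3.1.** We work on $\mathcal E$. For $\|b\|\le C_0$, apply the left side of (A.5) at $b$, and the right side at $0$ with $M=M_b$. By (A.2), (A.3) and Lemma A.1(b), uniformly in $b$,
$$Q(b)-Q(0)\ge\|U_bM_b\|^2-\|UM_b\|^2-CN\sqrt R\ge NR\big(c\|b\|^2-Cc_0^\alpha-o_P(1)\big).$$
If $c_0$ is small, every minimizer therefore satisfies $\|b\|\le\delta/2$ w.p.a.1.

For $\|b\|\le\delta$, Lemma A.3 gives
$$\|S(b)+\mathcal H(M_b)b\|\le Cc_0^\alpha NR\|b\|+\chi(b),\qquad0\le\chi(b)=O_*(NR\epsilon_N).$$
This controls $\chi$ only pointwise, so we average over paths from $0$ to $b$. Let $t\le\delta$ and $t/4\le\|b\|\le t/2$. For $u$ uniform on the unit ball and a small constant $\sigma$, put
$$b_u(s)=sb+\sigma\min\{s,1-s\}\|b\|u,\qquad0\le s\le1 .$$
Both $b_u(s)/s$ and the derivative of $b_u(s)$ are within $\sigma\|b\|$ of $b$. Also, $cNR\,I\preceq\mathcal H(M_x)\preceq CNR\,I$ for $\|x\|\le\delta$. If $\sigma$ and $c_0$ are small, then for almost all $(u,s)$,
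$$\frac d{ds}Q(b_u(s))\ge cNR\,s\|b\|^2-C\|b\|\,\chi(b_u(s)).$$
Define
$$\Psi(t)=\Big(t^{-p}\int_{\|x\|\le t}\chi(x)^{2p}dx\Big)^{1/(2p)},$$
so that $\mathbb E\Psi(t)\le CNR\epsilon_N$. The point $b_u(s)$ is uniform on a ball of radius $\sigma\min\{s,1-s\}\|b\|$ inside $\{\|x\|\le t\}$. By Hölder's inequality, the average of $\chi(b_u(s))$ over $u$ is at most $C\min\{s,1-s\}^{-1/2}\Psi(t)$. Integrating over $s$ gives
$$Q(b)-Q(0)\ge\|b\|\big(cNRt-C\Psi(t)\big)\qquad\text{for all }t/4\le\|b\|\le t/2 .$$
By Markov's inequality, the probability that $\mathcal E$ holds and this shell contains a minimizer is at most $C\epsilon_N/t$. Summing over $t=2^{-k}\delta\ge\ell\epsilon_N$ gives
$$\limsup P(\|\widehat\beta_R-\beta^0\|>\ell\epsilon_N)\le C/\ell.\qquad∎$$

**Proof of Theorem 3.2.** Here $\epsilon_N\asymp(NR)^{-1/2}$ and $N\eta+R=o(\sqrt{NR})$. Lemma A.5 with $\bar B=0$ and Lemma A.6 give the first two claims. Lemma A.4(a) gives $\widehat{\mathcal H}=\mathcal H+o_P(NR)$.

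With arbitrarily high probability, $\widetilde\beta$ is one of a bounded number of non-random points. It is therefore enough to study $\widehat{\mathcal V}$ at a non-random $b=O((NR)^{-1/2})$.

Let $w_i$, $u_i$, $v_i^\perp$ and $\xi_i$ be the rows of $W_b$, $U_b$, $Z_j^\perp K^{1/2}$ and $\Xi_jK^{1/2}$, and put $g_{ij}=v_{j,i}'M^*\varepsilon_i$. Then
$$\widehat g_{ij}-g_{ij}=\phi_{j,i}'F'M_bw_i+\|b\|\xi_i'M_bw_i+v_i^{\perp\prime}(M_bw_i-M^*u_i)+(v_i^{\perp\prime}M^*u_i-g_{ij}).$$
We bound the sum over $i$ of the square of each term.

1. The first is at most $C\|W_bM_b\|_2^2\|M_bF\|^2=O_P(N)$.
2. The second is at most $C\|b\|^2\|W_bM_b\|_2^2\|\Xi_jL^{1/2}\|^2=O_P(N)$.
3. Given $Z(b)$, the third has mean at most $C\|(W_bM_b-U_bM^*)K^{1/2}\|^2=o_P(NR)$.
4. The fourth is $O_P(R)$, since each term is $O_*(\|b\|R)$ before squaring.

Thus $\sum_i\|\widehat g_i-g_i\|^2=o_P(NR)$. The $g_i$ are independent and centred, with $\mathbb E\|g_i\|^4\le CR^2$. So $\sum_ig_ig_i'=\mathcal V+O_P(\sqrt NR)$, and $\widehat{\mathcal V}=\mathcal V+o_P(NR)$. ∎

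**Proof of Theorem 3.3.** By (A.2), (A.8), Assumptions 3 and 4, and dominated convergence,
$$\frac{\mathcal H}{NR}\to\Omega\int_1^\infty x^{-a}dx=\frac\Omega{a-1},\qquad\frac{\mathcal V}{NR}\to\Omega\int_1^\infty x^{-2a}dx=\frac\Omega{2a-1}.$$
By Lemmas A.5 and A.6, it remains to find $\bar B$.

Let $b\to0$ be non-random. By (A.4), Lemma A.2(c) and $\|G'U_bM_b\|^2=O_P(R)$,
$$B_j(b)=\operatorname{tr}\big(N^{-1}\Phi_j'\Gamma_b\,A_b^{-1}w_bM_bw_b'A_b^{-1}\big)+O_P\big(\sqrt{RN\eta}+R\big).\tag{A.10}$$
The remainder is $o_P(NR\epsilon_N)$, because $R=o(\sqrt{NR})$.

Let $u_1,\dots,u_N$ be orthonormal eigenvectors of $W_bW_b'/N$, with eigenvalues $x_1\ge\dots\ge x_N$. Define the matrix measure $\nu=\sum_kG_b'u_ku_k'G_b\,\delta_{x_k}$. Then
$$\int_{[0,x_{R+1})}x\,d\nu\preceq\frac{w_bM_bw_b'}N\preceq\int_{[0,x_{R+1}]}x\,d\nu.\tag{A.11}$$
For $\mu>0$, Woodbury's formula and (A.4) give an identity of Aronszajn–Krein type,
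$$\int\frac{d\nu(x)}{x+\mu}=\frac1\mu\big(I+m(\mu)\big)^{-1},\qquad m(\mu)=w_b(\Theta_b+N\mu I)^{-1}w_b'.\tag{A.12}$$
Lemma A.1(a),(c) and Assumption 3(b) show that $\|J^{1/2}(\Theta_b/N-K)J^{1/2}\|_2=o_P(1)$. This has two consequences.

- By (A.4), interlacing and Assumption 3(c), $x_{R+1}\to_P1$.
- The matrix $m(\mu)$ lies between $(1\pm o_P(1))N^{-1}w_b(K+\mu I)^{-1}w_b'$, where
$$N^{-1/2}w_b(K+\mu I)^{-1/2}=A_bF'(K+\mu I)^{-1/2}+O_P(\sqrt{R/N}).$$

(a) The matrix $F'(K+\mu I)^{-1}F$ has mean $\sum_k\lambda_k(\lambda_k+\mu)^{-1}I_r$, and its entries have variance $O(R)$. Hence
$$R^{-1}F'(K+\mu I)^{-1}F\to_PI_r\int_0^\infty\frac{dx}{1+\mu x^a}=\frac{\pi\mu^{-1/a}}{a\sin(\pi/a)}I_r .$$
Passing to subsequences, we may take this convergence to be almost sure for all rational $\mu$, and condition on $F$. Then $\eta\asymp1/R$, and (A.12) gives
$$\int\frac{R\,d\nu(x)}{x+\mu}\to_P\frac{a\sin(\pi/a)}\pi\,\mu^{1/a-1}\,\Sigma_\Gamma^{-1}=\frac{a\sin^2(\pi/a)}{\pi^2}\int_0^\infty\frac{x^{1/a-1}}{x+\mu}\,dx\ \Sigma_\Gamma^{-1}.$$

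Convergence of Stieltjes transforms implies vague convergence on $[0,\infty)$. Indeed, for each vector $z$, the measures $R\,z'\nu(dx)z/(1+x)$ have bounded mass on $[0,\infty]$, and the functions $(1+x)/(\mu+x)$ determine any limit. The limit has no atom at $1$, so (A.11) yields
$$\frac RN\,w_bM_bw_b'\to_P\frac{a\sin^2(\pi/a)}{\pi^2}\int_0^1x^{1/a}dx\ \Sigma_\Gamma^{-1}=\frac{c_a}{a-1}\Sigma_\Gamma^{-1}.$$
By (A.10), Lemma A.5 applies with $\bar B=Nc_a\theta/((a-1)R)$. This proves (a).

(b) Now $\lambda_T\to0$, $\eta\asymp1$ and $m(\mu)\to_P1/(2\mu)$. The transform in (A.12) tends to $1/(\mu+1/2)$, so $\nu$ tends to a unit mass at $1/2$. By (A.10) and (A.11), Lemma A.5 applies with $\bar B=N\theta/2$. Since $(NR)^{-1/2}=o(1/R)$, the claim follows. ∎

**Proof of Proposition 3.2.** (a) By Lemma A.2(a), on $\mathcal E$ and for all $k<R$,
$$\mathrm{SSR}_k(\widehat\beta_k)\ge\mathrm{SSR}_R(\widehat\beta_R)+cN(R-k),\qquad\mathrm{SSR}_R(\widehat\beta_R)\le CNR.$$
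The logarithms thus differ by at least $c(R-k)/R$. This eventually exceeds the difference in penalties, which is $(R-k)\ln(n_0)/n_0$.

(b) We use the original scale. Any residual matrix with $R$ fitted factors has the form $U-\Delta$, where $\Delta-b\cdot V$ has rank at most $2R$. Lemma A.1(a),(d), applied to $Z_1,\dots,Z_p$, shows that w.p.a.1, for all such $\Delta$,
$$\|\Delta\|^2\ge cNR\lambda_R\|b\|^2,\qquad\|(b\cdot V)M^*\|^2\le CNR\lambda_R\|b\|^2 .$$
So $\Delta-(b\cdot V)M^*$ has rank at most $3R$ and norm at most $C\|\Delta\|$. Also, $\langle U,V_jM^*\rangle=O_P(\sqrt{NR\lambda_R})$. It follows that
$$\sup_\Delta\frac{|\langle U,\Delta\rangle|}{\|\Delta\|}\le C\sqrt R\,\|U\|_2+O_P(1).$$
Therefore $\mathrm{SSR}_R(\widehat\beta_R)\ge\|U\|^2(1-O_P(R/n_0))$, while $\mathrm{SSR}_r(\widehat\beta_r)\le\|U\|^2$. The criterion at $R$ exceeds that at $r$ by at least $(R-r)\ln(n_0)/n_0-O_P(R/n_0)$, which is positive w.p.a.1. ∎
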